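# A Short Proof of Uniqueness for Unit-Consistent Tensor Completion via One Summation Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Truong and Uhlmann complete a partially observed positive tensor by rescaling its subtensors and reading the missing entries from the scale factors. Their main theorem states that, under full support, the completion does not depend on which valid scale factors are used. This note proves that theorem by applying one interchange of summation twice. The first application produces a sum of squares and settles the observed entries. The second uses an outer product of zero-sum vectors and settles the missing entries. The proof covers all tensor orders and subtensor dimensions, with no convex programming, counting, induction or case analysis. Unit consistency and consensus ordering are derived as well.

## 1 Introduction

A recommendation system (RS) predicts missing ratings from observed ones. Nguyen, Truong and Uhlmann [1] require the predictions to be unit consistent. For example, if one user doubles all of her ratings, her predictions should double and no other prediction should change. Their method attaches a latent scale factor to each subtensor, such as each row and column of a rating matrix, and forms predictions from products of these factors.

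The factors are not unique. In a matrix, doubling every row factor and halving every column factor leaves the scaled data unchanged. The method is therefore well defined only if all such freedom cancels in the predictions. Theorem 2 of [1] asserts that it does, provided each missing entry is a corner of a box whose other corners are observed.

This note gives a short proof of that theorem. The auxiliary scaling theorem that [1] imports from earlier work is also proved here, so no result of [1] or its predecessors is assumed. The whole argument is in Section 3.3.1.

## 2 Related Works

The proof in [1] has two stages. Uniqueness of the scaled tensor is quoted from Nguyen and Uhlmann [2], who reduce it through Kuhn–Tucker conditions to the scaling theory of Rothblum and Zenios [3]. Uniqueness of the completion is then obtained by counting even and odd corners of a box inside each subtensor. The theorem reappears in [4], and in additive form in [5], whose proof is stated to be based on [4]. I have not examined the appendices containing those two proofs, so the detailed comparison in Section 5 is with [1, 2].

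Related uniqueness questions arise for exact models. Rank-one completion is treated through logarithmic linear systems in [6, 7], and through propagation along squares in [7]. Foucart and Shao [8, Proposition 3] show that a sum of functions of at most $s$ coordinates is determined by its values on a Hamming ball of radius $s$. Applied to a box, their result could replace the second stage of [1]. Its proof uses the discrete Fourier transform and induction on the tensor order.

The ingredients used below are classical. Logarithmic least-squares scaling of matrices goes back to Curtis and Reid [9]. The sum-of-squares step is the usual proof that fitted values in a linear model are unique, and uniqueness of a prediction is what statisticians call estimability [10]. The outer product is the interaction contrast of factorial designs, also familiar as a margin-preserving move on contingency tables [11]. Its signs are the parity classes of [1]. The contribution here is to obtain both stages from the same identity, with a factorization in place of the count.

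## 3 Method

### 3.1 Problem Set Up

Write $[n]=\{1,\dots,n\}$ and $X=[I_1]\times\dots\times[I_D]$. Let $A$ be a tensor indexed by $X$. It is positive on the set $\Omega\subseteq X$ of observed positions and zero elsewhere. Put $a(x)=\log A[x]$ for $x\in\Omega$.

Fix $1\le k<D$. A *$k$-dimensional subtensor* is a set of positions
$$S=S_1\times\dots\times S_D,$$
where $S_d=[I_d]$ in $k$ *free* directions and $S_d$ is a single point in the others. The letter $S$ always ranges over these subtensors.

A *latent vector* assigns a positive factor $Z_S=e^{z_S}$ to each $S$. For any real vector $z=(z_S)$, define
$$\hat z(x)=\sum_{S\ni x}z_S\qquad(x\in X).$$
The scaled tensor is $(Z*_kA)[x]=A[x]\,e^{\hat z(x)}$. The constraint of [1] is that its observed entries have product $1$ in every subtensor. In logarithms, this reads
$$\sum_{x\in S\cap\Omega}\bigl(a(x)+\hat z(x)\bigr)=0\qquad\text{for every }S.\tag{1}$$
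Call $z$ a *solution* if it satisfies (1).

### 3.2 Algorithms

The routine $\mathrm{LLI}(A,k)$ of [1] seeks a solution by sweeping repeatedly through the subtensors that meet $\Omega$. At each one it adjusts $z_S$ so that the equation for $S$ holds. The tensor completion algorithm then returns
$$\mathrm{TCA}(A,k)[x]=\begin{cases}A[x],&x\in\Omega,\\[2pt] \prod_{S\ni x}Z_S^{-1}=e^{-\hat z(x)},&x\notin\Omega.\end{cases}\tag{2}$$
As in [1], the theorems concern exact solutions. Section 5 checks that, under full support, the iteration converges to the completion they describe.

### 3.3 Theoretical Analyses

#### 3.3.1 Uniqueness

Call a function $w:X\to\mathbb R$ *balanced* if it sums to zero on every subtensor. For balanced $w$ and any vector $t=(t_S)$, interchanging the order of summation gives
$$\sum_{x\in X}w(x)\,\hat t(x)=\sum_S t_S\sum_{x\in S}w(x)=0.\tag{3}$$

**Theorem 1 (Uniqueness of the Scaled Tensor).** *A solution exists. If $z$ is a solution, then $z+t$ is a solution if and only if $\hat t=0$ on $\Omega$. In particular, all solutions give the same scaled tensor.*

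*Proof.* Suppose $z$ and $z+t$ are solutions. Let $w$ equal $\hat t$ on $\Omega$ and $0$ elsewhere. Subtracting the two instances of (1) shows that $w$ is balanced, so (3) gives
$$\sum_{x\in\Omega}\hat t(x)^2=0.$$
Hence $\hat t=0$ on $\Omega$. The converse is immediate from (1).

For existence, project $-a\in\mathbb R^\Omega$ orthogonally onto the span of the indicators $\mathbf 1_{S\cap\Omega}$, and write the projection as $\sum_S z_S\mathbf 1_{S\cap\Omega}=\hat z|_\Omega$. Then $a+\hat z|_\Omega$ is orthogonal to every indicator, which is (1). ∎

The missing entries require a condition on $\Omega$.

**Definition 1 (Full Support).** The tensor $A$ is *fully supported* if for each $i\in X\setminus\Omega$ there is $j\in X$, with $j_d\ne i_d$ for all $d$, such that every point of the box
$$\{i_1,j_1\}\times\dots\times\{i_D,j_D\}$$
other than $i$ lies in $\Omega$.

The definition in [1] also requires $j_d>i_d$, so every tensor allowed there is allowed here. The version above is the one used in [4].

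**Theorem 2 (Uniqueness of the Completion).** *If $A$ is fully supported, then all solutions give the same completion $\mathrm{TCA}(A,k)$.*

*Proof.* Let $z$ and $z+t$ be solutions, so that $\hat t=0$ on $\Omega$ by Theorem 1. Fix $i\notin\Omega$. By (2), it suffices to show that $\hat t(i)=0$.

Take $j$ from Definition 1. Let $u_d:[I_d]\to\mathbb R$ equal $1$ at $i_d$, $-1$ at $j_d$, and $0$ elsewhere, and put $w(x)=u_1(x_1)\cdots u_D(x_D)$. For every subtensor,
$$\sum_{x\in S}w(x)=\prod_{d=1}^D\ \sum_{n\in S_d}u_d(n)=0,$$
because a free direction contributes the factor $1-1$. Thus $w$ is balanced. Now $w(i)=1$, and every other point where $w\neq0$ lies in $\Omega$, where $\hat t$ vanishes. So (3) reads $\hat t(i)=0$. ∎

This completes the proof of the main theorem. The other two theorems of [1] follow by essentially their original arguments, which are short in this notation.

#### 3.3.2 Unit Consistency

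**Theorem 3 (Unit Consistency).** *Let $Y$ be a positive latent vector. The completions (2) of $Y*_kA$ are exactly the completions of $A$ scaled by $Y$. In particular, if $A$ is fully supported, then*
$$\mathrm{TCA}(Y*_kA,k)=Y*_k\mathrm{TCA}(A,k).$$

*Proof.* Put $y=\log Y$. Scaling keeps $\Omega$ and replaces $a$ by $a+\hat y$. Hence $z$ is a solution for $A$ exactly when $z-y$ is a solution for $Y*_kA$. Under this correspondence, both lines of (2) are multiplied by $e^{\hat y(x)}$. Under full support, each of the two completions is unique by Theorem 2. ∎

#### 3.3.3 Consensus Ordering

Let $k=D-1$, and write positions as $(v,p)$ with $p\in[I_D]$. The following definition spells out the unanimity used in the proof in [1], as is done in [4, Definition 3.8].

**Definition 2 (Consensus).** Indices $p_1,\dots,p_m\in[I_D]$ are in *consensus order* if there is a nonempty set $U$ such that:

- for each $l$, the position $(v,p_l)$ is observed exactly when $v\in U$;
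- $A[v,p_1]<\dots<A[v,p_m]$ for every $v\in U$.

**Theorem 4 (Consensus Ordering).** *If $p_1,\dots,p_m$ are in consensus order, then every completion $A'$ given by (2) satisfies $A'[v,p_1]<\dots<A'[v,p_m]$ for all $v\notin U$.*

*Proof.* Each subtensor fixes one coordinate, so $\hat z(v,p)=f(v)+g(p)$ for some functions $f$ and $g$. Equation (1) for the slice with last coordinate $p_l$ gives
$$-|U|\,g(p_l)=\sum_{v\in U}a(v,p_l)+\sum_{v\in U}f(v).$$
The right side increases strictly with $l$. Hence so does $A'[v,p_l]=e^{-f(v)}e^{-g(p_l)}$ for $v\notin U$. ∎

## 4 Recommendation System Procedure

For a user–product matrix, the function $w$ in Theorem 2 is the pattern
$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
placed on two users and two products. For higher-order rating tensors, the same proof can certify a prediction from a smaller box than Definition 1 requires.

**Corollary 1 (Smaller Boxes).** *Suppose $i\notin\Omega$ is the only unobserved point of a box $B_1\times\dots\times B_D\subseteq X$, where $|B_d|=2$ in $D-k+1$ directions and $|B_d|=1$ in the others. Then all solutions give the same prediction at $i$.*

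*Proof.* Define $u_d$ as before when $|B_d|=2$, and let $u_d$ be the indicator of $i_d$ otherwise. There are only $k-1$ directions of the second kind, so every subtensor has a free direction of the first kind. Thus $w$ is balanced, and (3) again gives $\hat t(i)=0$. ∎

For the user–feature–product model of [1], where $D=3$ and $k=2$, three observed corners of a rectangle therefore suffice in place of seven corners of a cube.

## 5 Results and Discussion

The two proofs of the main theorem compare as follows.

| Step | Proof in [1, 2] | Proof above |
|---|---|---|
| Observed entries | Unfold the tensor, pass to a convex program by Kuhn–Tucker conditions, and invoke [3] | Identity (3) gives a sum of squares |
| Missing entries | Remove two corners, split the rest by parity, evaluate binomial sums for three kinds of subtensor, and cancel the far corner | Identity (3) with an outer product |
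| Tensor order | Even $D$ is written out and odd $D$ is left as similar | All $D$ at once |

The only property of subtensors used in Theorems 1 and 2 is that each is a product set with at least one full factor. Both theorems therefore also hold for families that mix subtensors of different positive dimensions.

The iteration of Section 3.2 reaches the unique completion, by the standard argument for cyclic projections. Let $r=a+\hat z|_\Omega$. The update at $S$ adds $\rho$ to $z_S$, where $-\rho$ is the mean of $r$ on $S\cap\Omega$. This lowers $\|r\|^2$ by $|S\cap\Omega|\rho^2$, so $r$ stays bounded and the increments tend to zero. Each sum in (1) is reset to zero once per sweep, so all these sums tend to zero.

Every limit point of $r$ lies in the closed affine space of vectors $a+\hat z|_\Omega$, and therefore comes from a solution. By Theorem 1 there is only one such point, so $\hat z|_\Omega$ converges. Under full support, (3) with the outer product $w$ gives
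$$\hat z(i)=-\sum_{x\in\Omega}w(x)\hat z(x)$$
for every $z$ and each missing $i$. The predictions thus converge to those of Theorem 2.

## 6 Conclusion and Future Work

Uniqueness of unit-consistent tensor completion follows from testing the difference of two solutions against two balanced functions: its own observed part, and an outer product of zero-sum vectors. Any balanced function supported on $\Omega\cup\{i\}$ and nonzero at $i$ would serve equally well in the second step. Finding such functions with small support in real rating data would certify individual predictions even when full support fails.
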